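\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem*{fact}{Fact}

\newcommand{\MI}{\mathsf{MI}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\smtlra}{SMT($\mathcal{LRA}$)}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\sets}{\mathbf{S}}

\title{Hardness of Model Integration on Sparse Graphs:\\
Unit Cubes and a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model integration (MI) asks for the volume of a region described by a logical
combination of linear inequalities, and it is a basic task of probabilistic
inference in hybrid domains. Zeng, Yan, Morettin, Vergari and Van den Broeck showed
that MI is \#P-hard when the primal graph is a tree of linear diameter, and also when
it has treewidth two and logarithmic diameter. They use two constructions, each
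verified by an iterated integral and an induction. We derive both theorems from one
identity with a one-paragraph proof. Every rooted tree defines a volume-preserving
change of variables, after which the models of our formula form a disjoint union of
unit cubes, one for each solution to be counted. A path gives the first theorem and a
binary tree gives the second. One more substitution lowers the diameter in the second
theorem to two.
\end{abstract}

\section{Introduction}

Probabilistic models of physical systems often combine real quantities with logical
rules. A delivery robot, for example, is uncertain about its position and its battery
level, yet it knows that it must be in one of a few corridors and that its range is
limited by its charge. Weighted model integration (WMI)~\cite{belle} treats such
models by writing the rules as a formula and integrating a density over its solutions.
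Its unweighted version, model integration (MI)~\cite{smi}, is a volume computation.

With discrete variables, inference is easy whenever the dependencies form a tree.
Zeng et al.~\cite{source} discovered that this fails for MI. Their two hardness
theorems cover trees of large diameter and graphs of small diameter with treewidth
two. Each theorem has its own reduction from counting subset sums, and each reduction
is verified through three claims. These compute the volume of each piece of the
feasible region by iterated integration, track the range of every variable by
induction, decide which pieces satisfy a query, and add the pieces up.

Our contribution is a shorter proof that covers both theorems at once. It rests on the
observation that a linear substitution of determinant one \emph{preserves the volume
but changes the primal graph}. We can therefore compute the volume in coordinates where
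the region consists of unit cubes, and choose the graph afterwards. No integral is
evaluated, no intermediate variable is bounded, and no second construction is needed.
The idea of storing approximate partial sums in real variables is taken
from~\cite{source} and appears earlier in~\cite{lerner}.

Section~\ref{sec:background} fixes the definitions and Section~\ref{sec:hardness}
states the two theorems. Section~\ref{sec:cubes} proves the identity behind them, and
Section~\ref{sec:related} compares it with earlier arguments. The remaining checks are
in the Appendix.

\section{Background}
\label{sec:background}

\paragraph{Notation.}
Variables are written $X_i$, their values $x_i$, and vectors of values $\vv{x}$. We put
$[n]=\{1,\dots,n\}$ and write $\ch(i)$ for the set of children of node $i$ in a rooted
tree. All numbers in an input are encoded in binary.

\paragraph{Formulas and primal graphs.}
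An \smtlra\ formula $\Delta$ over real variables $X_1,\dots,X_n$ is a Boolean
combination of linear inequalities with rational coefficients, given in conjunctive
normal form (CNF). Its \emph{primal graph} has one vertex per variable, and two
variables are adjacent when some clause contains both. A \emph{tree decomposition} of a
graph assigns a bag of vertices to each node of a tree, so that every edge lies in a
bag and the bags containing any given vertex form a nonempty subtree. A graph has
\emph{treewidth} at most $k$ if it has such a decomposition with bags of size at most
$k+1$. A graph containing a triangle has treewidth at least two.

\paragraph{Model Integration (MI).}
The task is to compute the Lebesgue measure of the set of models,
\[
  \MI(\Delta)=\operatorname{vol}\{\vv{x}\in\mathbb{R}^n:\vv{x}\models\Delta\}.
\]

\paragraph{Zero-sum counting.}
For a list $\sets=(S_1,\dots,S_n)$ of nonempty finite sets of integers, let
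\[
  N(\sets)=\bigl|\{\vv{s}\in S_1\times\dots\times S_n: s_1+\dots+s_n=0\}\bigr|.
\]

\begin{fact}
Computing $N(\sets)$ is \#P-hard, even if every $S_i$ has at most three elements.
\end{fact}

This assumes no more than~\cite{source} does. Counting the subsets of positive integers
$a_1,\dots,a_{n-1}$ with sum $L$, the \#P-complete problem used there, is the special
case $S_i=\{0,a_i\}$ for $i<n$ and $S_n=\{-L\}$. For completeness,
Appendix~\ref{app:sat} also derives the Fact directly from \#3SAT.

\section{On the hardness of MI over sparse graphs}
\label{sec:hardness}

The next two statements are Theorems~1 and~2 of~\cite{source}, with explicit bounds in
place of the diameters $\mathcal{O}(n)$ and $\mathcal{O}(\log n)$. The first says that
treewidth one alone does not make MI tractable.

\begin{thm}
\label{thm:path}
MI is \#P-hard on \smtlra\ formulas in $n$ variables whose primal graph is a path,
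that is, a tree of diameter $n-1$.
\end{thm}

\begin{proof}[Sketch of proof]
For any list $\sets$ and rooted tree $T$, Proposition~\ref{pro:count} below gives a
formula of volume $N(\sets)$. Its primal graph is $T$ with edges added between siblings.
Take $T$ to be a path rooted at one end, so that there are no siblings. See
Appendix~\ref{app:thms} for the details.
\end{proof}

The second says that a small diameter does not help once the treewidth is two.

\begin{thm}
\label{thm:two}
MI is \#P-hard on \smtlra\ formulas in $n$ variables whose primal graph has treewidth
two and diameter at most $2\log_2 n$.
\end{thm}

\begin{proof}[Sketch of proof]
Use the same formula with a balanced binary tree $T$. Joining siblings turns $T$ into a
tree of triangles. See Appendix~\ref{app:thms} for the details.
\end{proof}

\section{Counting with MI via a change of variables}
\label{sec:cubes}

\paragraph{The formula.}
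Let $\sets=(S_1,\dots,S_n)$ be as above. Let $T$ be a tree on $[n]$, rooted at $1$, in
which every child has a larger label than its parent. Define
\begin{equation}
\label{eq:formula}
  \Delta_{\sets,T}\;=\;(0<X_1<n)\;\wedge\;
  \bigwedge_{i\in[n]}\;\bigvee_{s\in S_i}\,(ns<Y_i<ns+1),
  \qquad\text{where }\;
  Y_i=X_i-\sum_{c\in\ch(i)}X_c .
\end{equation}
The variables are $X_1,\dots,X_n$, and each $Y_i$ only abbreviates a linear term.

\begin{pro}
\label{pro:count}
For all such $\sets$ and $T$, we have $\MI(\Delta_{\sets,T})=N(\sets)$.
\end{pro}

\begin{proof}
The linear map $\vv{x}\mapsto\vv{y}$ is triangular with unit diagonal, so it is a
volume-preserving bijection of $\mathbb{R}^n$. Every node except the root has exactly
one parent, so $\sum_i y_i=x_1$. In the new coordinates, formula~\eqref{eq:formula}
thus says that $\vv{y}$ lies in the slab $0<\sum_i y_i<n$ and in one of the unit cubes
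\[
  n\vv{s}+(0,1)^n,\qquad \vv{s}\in S_1\times\dots\times S_n .
\]
These cubes are disjoint, because the $n\vv{s}$ are distinct integer points. On the cube
of $\vv{s}$ we have $n\sigma<\sum_i y_i<n\sigma+n$, where $\sigma=\sum_i s_i$ is an
integer. So the cube lies inside the slab if $\sigma=0$ and misses it otherwise. The
volume is therefore $N(\sets)$.
\end{proof}

For example, take $n=2$, $S_1=\{0,1\}$ and $S_2=\{-1,0\}$. The four unit squares have
lower left corners $(0,-2)$, $(0,0)$, $(2,-2)$ and $(2,0)$. The strip $0<y_1+y_2<2$
contains the second and third and misses the other two. The volume is $2$, matching the
zero sums $0+0$ and $1-1$.

\paragraph{Constant diameter.}
The same principle strengthens Theorem~\ref{thm:two}. Shifting the variables of the path
formula by multiples of one new variable leaves the volume unchanged and makes the new
variable adjacent to all the others.

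\begin{pro}
\label{pro:fan}
MI is \#P-hard on \smtlra\ formulas whose primal graph has treewidth two and diameter
two.
\end{pro}

The proof is in Appendix~\ref{app:fan}. The diameter cannot be lowered further, since
the only graph of treewidth two and diameter one is the triangle.

\section{Related Work}
\label{sec:related}

Closest to this paper is the work of Zeng et al.~\cite{source}, to whom
Theorems~\ref{thm:path} and~\ref{thm:two} are due. The same authors later presented
these hardness results for WMI, again by reduction from subset sum~\cite{limits}. On a
path, with $S_i=\{0,a_i\}$, formula~\eqref{eq:formula} is their first construction up to
scaling, the order of the variables and the handling of the target. Their second
construction is also a tree of triangles, in which leaves choose numbers and inner nodes
add them. In~\eqref{eq:formula} every node does both. What we add is the passage to the
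coordinates $Y_i$, where the tree disappears. It lets Proposition~\ref{pro:count}
replace their six claims, and it leads to Proposition~\ref{pro:fan}. We do not revisit
the complementary algorithms for trees of small diameter~\cite{smi,source,scaling}.

Chains of partial sums have an earlier history. Lerner and Parr~\cite{lerner} used one
with small Gaussian noise to prove that inference in conditional linear Gaussian
polytrees is NP-hard. Cifuentes and Parrilo~\cite[Example~1.1]{cifuentes} use an exact
one for polynomial equations on a path. Representing each discrete solution by a cube is
also a known device; see Gaubert and MacCaig~\cite[Theorem~8.1]{gaubert}.

Dyer and Frieze~\cite{dyer} proved that computing the volume of a box cut by one
halfspace is \#P-hard. Our substitution could be applied to their polytopes too, but the
proof would then depend on their more involved analysis. The argument given here uses no
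earlier hardness result about volumes.

\section{Conclusions}

Both hardness theorems for MI on sparse primal graphs come from counting the unit cubes
in a slab. The path, the tree of triangles and the graph of diameter two describe this
one count in different coordinates. Since a substitution can make a dense formula sparse
without making it easier, it would be useful to find criteria for tractable MI that do
not depend on the choice of coordinates.

\appendix

\section{Reduction From \#3SAT to Zero-Sum Counting}
\label{app:sat}

A reader who accepts that counting subset sums is \#P-hard can skip this section. It
adapts the textbook digit encoding~\cite[Section~34.5.5]{clrs}, and uses only that
counting the models of a Boolean CNF with at most three literals per clause is
\#P-hard~\cite{valiant}.

Let the CNF have variables $B_1,\dots,B_p$ and clauses $\Gamma_1,\dots,\Gamma_q$. We may
assume that no clause contains complementary literals, since such a clause can be
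deleted. We may also assume that every variable occurs, since an absent variable only
doubles the count. For a literal $\ell$ put $w(\ell)=\sum_{j:\,\ell\in\Gamma_j}4^j$, and
let
\[
  S_i=\{w(B_i),\,w(\neg B_i)\}\quad(i\in[p]),
  \qquad
  S_{p+j}=\{-4^j,\,-2\cdot4^j,\,-3\cdot4^j\}\quad(j\in[q]).
\]
Our assumptions give $w(B_i)\neq w(\neg B_i)$, so choices of $s_1,\dots,s_p$ correspond
bijectively to truth assignments. Their sum is $\sum_j k_j4^j$, where
$k_j\in\{0,1,2,3\}$ is the number of true literals in $\Gamma_j$. By uniqueness of
base-four expansions, the remaining choices cancel this sum in exactly one way if all
$k_j\ge1$, and in no way otherwise. Hence $N(\sets)$ is the number of models. All the
integers have $\mathcal{O}(q)$ bits, which proves the Fact.\qed

\section{Proofs}

\subsection{THEOREMS 1 and 2 (Hardness on paths and on balanced trees of triangles)}
\label{app:thms}

\begin{proof}
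Let $\sets$ be an instance of zero-sum counting with all $|S_i|\le3$. By appending
copies of $\{0\}$ we may assume $n\ge3$. Distributing $\vee$ over $\wedge$ turns the
$i$-th disjunction of~\eqref{eq:formula} into at most eight clauses, each containing
exactly the variables indexed by
\[
  K_i=\{i\}\cup\ch(i).
\]
The constants are integers with $\mathcal{O}(\log n)$ more bits than those of $\sets$.
So $\Delta_{\sets,T}$ can be written in CNF in polynomial time, and its primal graph is
the union of the cliques on $K_1,\dots,K_n$. By Proposition~\ref{pro:count} and the
Fact, it only remains to choose $T$.

For Theorem~\ref{thm:path}, take $\ch(i)=\{i+1\}\cap[n]$. The primal graph is the path
$1,2,\dots,n$.

For Theorem~\ref{thm:two}, take $\ch(i)=\{2i,2i+1\}\cap[n]$. Every vertex is within
distance $\log_2 n$ of the root, so the diameter is at most $2\log_2 n$. Place the bag
$K_i$ at node $i$ of $T$. A vertex occurs only in its own bag and in that of its parent,
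so this is a tree decomposition with bags of size at most three. Since $K_1$ is a
triangle, the treewidth is exactly two.
\end{proof}

\subsection{PROPOSITION 4 (Hardness with treewidth two and diameter two)}
\label{app:fan}

\begin{proof}
In the path formula above, replace every $X_i$ by $X_i+iZ$, where $Z$ is a new variable,
and conjoin $0<Z<1$. For each fixed $z\in(0,1)$ the set of models is a translate of the
old one, so by Fubini's theorem the volume is still $N(\sets)$. The term $Y_i$ becomes
$X_i-X_{i+1}-Z$ for $i<n$, and $Y_n$ becomes $X_n+nZ$. The primal graph is therefore the
path together with a vertex $Z$ adjacent to all of it. As $n\ge3$, its diameter is two.
It contains a triangle, and the bags $\{X_i,X_{i+1},Z\}$ for $i<n$, taken in order, form
a tree decomposition. Its treewidth is thus two.
\end{proof}

\end{document}
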